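\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\dom}{\operatorname{D}}
\newcommand{\spec}{\operatorname{Spec}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Span}{\operatorname{Span}}
\newcommand{\diag}{\operatorname{diag}}
\renewcommand{\ker}{\operatorname{Ker}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{col}[thm]{Corollary}

\title{On the convergence of the quadratic method:\\ a direct proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
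A short proof is given of the convergence theorem of Boulton and Hobiny for the quadratic method. Let $\lambda$ be an isolated eigenvalue of finite multiplicity of a self-adjoint operator, bounded or not. If a trial space approximates an orthonormal basis of the eigenspace to within $\varepsilon$ in the graph norm, then every point of the second order spectrum in a fixed disk isolating $\lambda$ lies within $K\varepsilon$ of $\lambda$, for an explicit $K$. This implies their bound $K\varepsilon^{1/2}$. The proof consists in testing the defining equation against its own solution and against the approximate eigenvectors. The original statement also admits orthonormal sets which do not span the eigenspace. For those sets it is shown to be false, unless the operator is a multiple of the identity.
\end{abstract}

\tableofcontents

\newpage

\section{Introduction}

Inside a gap of the essential spectrum, the Galerkin method can produce approximate eigenvalues which are far from any true one. The quadratic method avoids this by solving a quadratic eigenvalue problem on the trial space. The solutions form the second order spectrum, and each of them yields an interval which is certain to meet the spectrum of the operator. The purpose of a convergence theorem is to show that these intervals are short when the trial space is good.

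The second order spectrum goes back to Davies \cite{Davies}. Its enclosure property is due to Shargorodsky \cite{Shar} and to Levitin and Shargorodsky \cite{LS}; see also Otte \cite{Otte}. Convergence to discrete eigenvalues was established by Boulton \cite{B06,B07}, and Boulton and Strauss \cite{BS} obtained a square root rate together with a count of multiplicities. For unbounded operators $A$, Boulton and Hobiny \cite[Corollary~3.2]{BH} deduced from \cite{BS} an error bound $K\varepsilon^{1/2}$, where $\varepsilon$ is the distance from an orthonormal set $\cE$ of eigenvectors to the trial space, in the graph norm of $A$. The optimal rate is linear, and it was found by Strauss \cite{Strauss}.

The arguments in \cite{BS,BH,Strauss} all depend on a lower bound for the truncation of $(A-z)^2$ on the whole trial space. In \cite{BS} this bound is obtained by removing the eigenvalue with a finite rank perturbation, proving a sectorial estimate for the new operator, and comparing its truncated and exact inverses. The proof in \cite{BH} quotes the outcome for bounded operators and transports it by a M\"obius map. In \cite{Strauss} a bound of the same kind is combined with the spectral analysis of a block linearisation.

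The goal of this paper is to prove the theorem of \cite{BH} without any of these steps, by estimating only the solution of the quadratic problem. The closest earlier arguments are \cite[Lemma~5]{BS} and \cite[Lemma~4.3]{Strauss}.\footnote{Statements in \cite{BH,BS,Strauss} are quoted and numbered as in the arXiv versions listed in the bibliography.} They treat trial spaces which contain the eigenspace exactly, by testing the equation against its solution and against the eigenvectors. Our observation is that the same two tests settle the case $\varepsilon>0$ as well, and at the optimal rate. The rate itself is not new.

Section~\ref{quasec} recalls the method and records the two identities that we need. Section~\ref{mainsec} contains the proof of convergence. Theorem~\ref{main} gives the bound $K\varepsilon$ for every $\varepsilon$, when $\cE$ is a finite basis of the eigenspace. Corollary~\ref{BHcor} is the statement of \cite{BH} for such $\cE$.

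The assumption that $\cE$ is a basis is made in \cite[Section~3.1]{BS}, but it is expressly dropped in \cite{BH}. \emph{Without it the statement is false.} For instance, let $A=\diag(0,0,1)$ and $\cE=\{e_1\}$, and let the trial space be spanned by $e_1$ and $\sqrt{1-s^2}\,e_2+se_3$ for a small $s>0$. The approximation error is zero, yet the second order spectrum contains the points $s^2\pm is\sqrt{1-s^2}$, at distance $s$ from the eigenvalue $0$.

The last two sections are complements, and the proof of convergence does not depend on them. In Section~\ref{existsec} we show that, for an isolated eigenvalue of finite multiplicity, one well approximated eigenvector is enough to produce \emph{some} nearby point of the second order spectrum. In Section~\ref{examplesec} we extend the example above to every non-scalar $A$ and every $\cE$ which is not a basis. Thus Section~\ref{mainsec} proves \cite[Corollary~3.2]{BH} in all the cases in which it is true.

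\subsubsection*{Notation}

Throughout, $A$ is a self-adjoint operator with domain $\dom(A)$ in a complex Hilbert space $\cH$, and the inner product is linear in its first argument. A trial space is a non-zero finite-dimensional subspace $\cL\subset\dom(A)$. We write $\BB(\rho,b)=\{z\in\CC:|z-b|<\rho\}$. The letter $\lambda$ always stands for an isolated eigenvalue of $A$, and $P$ for the orthogonal projection onto $\ker(A-\lambda)$.

\section{The quadratic method} \label{quasec}

A number $z\in\CC$ belongs to the \emph{second order spectrum} $\spec_2(A,\cL)$ if there is a unit vector $u\in\cL$ such that
\begin{equation} \label{def}
  \langle (A-z)u,(A-\bar z)v\rangle=0 \qquad \forall v\in\cL.
\end{equation}
We call $u$ a vector associated with $z$.

The choice $v=u$ determines the residual of $u$ at every real point. This computation is standard; see for example the proof of \cite[Lemma~5]{BS}.

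\begin{lem} \label{residual}
If $u$ is associated with $z\in\spec_2(A,\cL)$, then
\[
   \|(A-t)u\|=|z-t| \qquad \forall t\in\RR.
\]
\end{lem}
\begin{proof}
The polynomial
\[
   p(w)=\langle (A-w)u,(A-\bar w)u\rangle=w^2-2w\langle Au,u\rangle+\|Au\|^2
\]
has real coefficients, and $p(t)=\|(A-t)u\|^2\geq0$ for real $t$. So its two roots are conjugate, a real root being double. By \eqref{def}, one of them is $z$. Hence $p(t)=(t-z)(t-\bar z)=|z-t|^2$.
\end{proof}

The second identity concerns eigenvectors. If $A\phi=\lambda\phi$, then for all $u\in\dom(A)$ and $z\in\CC$,
\begin{equation} \label{eig}
   \langle (A-z)u,(A-\bar z)\phi\rangle=(\lambda-z)\langle (A-z)u,\phi\rangle=(\lambda-z)^2\langle u,\phi\rangle.
\end{equation}

\section{Spectral exactness} \label{mainsec}

Fix $\lambda_-<\lambda<\lambda_+$ with $[\lambda_-,\lambda_+]\cap\spec(A)=\{\lambda\}$, and put
\[
   c=\frac{\lambda_++\lambda_-}{2},\qquad r=\frac{\lambda_+-\lambda_-}{2},\qquad M=\max\{1,|\lambda_-|,|\lambda_+|\}.
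\]
Then $|z|\leq M$ on $\BB(r,c)$. As the spectrum is closed, we can also fix $R>r$ such that $(c-R,c+R)\cap\spec(A)=\{\lambda\}$.

\begin{thm} \label{main}
Let $\cE=\{\phi_1,\ldots,\phi_m\}$ be an orthonormal basis of $\ker(A-\lambda)$. Let $\varepsilon\geq0$ and let the trial space $\cL$ satisfy
\begin{equation} \label{hyp}
   \max_{\phi\in\cE}\,\min_{v\in\cL}\big(\|v-\phi\|+\|A(v-\phi)\|\big)\leq\varepsilon.
\end{equation}
Then every $z\in\spec_2(A,\cL)\cap\BB(r,c)$ satisfies
\[
   |z-\lambda|\leq K\varepsilon, \qquad \text{where} \qquad K=\frac{2M\sqrt m}{\sqrt{1-r^2/R^2}}.
\]
\end{thm}
\begin{proof}
We may assume that $z\neq\lambda$. Let $u$ be associated with $z$. Since $|t-c|\geq R$ for $t\in\spec(A)\setminus\{\lambda\}$, the spectral theorem and Lemma~\ref{residual} give
\[
   R\,\|u-Pu\|\leq\|(A-c)u\|=|z-c|<r.
\]
Therefore
\begin{equation} \label{lower}
   \sum_{\phi\in\cE}|\langle u,\phi\rangle|^2=\|Pu\|^2>1-\frac{r^2}{R^2}.
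\end{equation}

Given $\phi\in\cE$, take $v\in\cL$ as in \eqref{hyp}. Subtracting \eqref{def} from \eqref{eig},
\begin{equation} \label{key}
   (\lambda-z)^2\langle u,\phi\rangle=\langle (A-z)u,(A-\bar z)(\phi-v)\rangle.
\end{equation}
Here $\|(A-\bar z)(\phi-v)\|\leq M\varepsilon$ and, again by Lemma~\ref{residual},
\[
   \|(A-z)u\|\leq\|(A-\lambda)u\|+|z-\lambda|=2|z-\lambda|.
\]
Apply the Cauchy--Schwarz inequality in \eqref{key} and divide by $|z-\lambda|$, to get
\begin{equation} \label{upper}
   |z-\lambda|\,|\langle u,\phi\rangle|\leq 2M\varepsilon.
\end{equation}
Squaring, summing over $\phi\in\cE$ and using \eqref{lower}, we obtain
\[
   |z-\lambda|^2\,(1-r^2/R^2)\leq4mM^2\varepsilon^2. \qedhere
\]
\end{proof}

\begin{col}[Boulton and Hobiny] \label{BHcor}
Let $\cE=\{\phi_1,\ldots,\phi_m\}$ be an orthonormal basis of $\ker(A-\lambda)$. There are $K,\varepsilon_0>0$, determined by $\lambda_\pm$, $\cE$ and $A$, such that
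\begin{equation} \label{incl}
   \spec_2(A,\cL)\cap\BB\Big(\frac{\lambda_+-\lambda_-}{2},\frac{\lambda_++\lambda_-}{2}\Big)\subset\BB(K\varepsilon^{1/2},\lambda)
\end{equation}
whenever $\cL$ satisfies \eqref{hyp} with $0<\varepsilon<\varepsilon_0$.
\end{col}
\begin{proof}
Take $K$ as in Theorem~\ref{main} and $\varepsilon_0=1$, so that $K\varepsilon<K\varepsilon^{1/2}$.
\end{proof}

If $A=\lambda I$, then $\spec_2(A,\cL)=\{\lambda\}$ and \eqref{incl} is trivial for any $\cE$.

The left side of \eqref{key} is quadratic in $z-\lambda$, so a bound for $\|(A-z)u\|$ by a constant would lead to the exponent $1/2$. The exponent $1$ appears because this residual is itself of size $|z-\lambda|$.

The multiplicity enters only because \eqref{hyp} is phrased in terms of a basis. Suppose instead that for \emph{every} unit vector $\phi\in\ker(A-\lambda)$ there is $v\in\cL$ with $\|v-\phi\|+\|A(v-\phi)\|\leq\varepsilon$. Then \eqref{upper} for the single vector $\phi=Pu/\|Pu\|$ gives Theorem~\ref{main} without the factor $\sqrt m$. In this form the proof applies even when the eigenspace and $\cL$ are infinite-dimensional.

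\section{Eigenvalue bounds from a single eigenvector} \label{existsec}

The inclusion \eqref{incl} does not assert that its left side is non-empty. For eigenvalues of finite multiplicity whose whole eigenspace is well approximated, this is known from \cite{B06,BS,Strauss}. We now show that one eigenvector suffices, which provides a substitute for \eqref{incl} when $\cE$ is not a basis. The use of a homotopy for this purpose follows \cite{BS}. Here we deform a linearisation of the problem into a skew-hermitian matrix. Let
\[
   F(\lambda)=\min_{0\neq v\in\cL}\frac{\|(A-\lambda)v\|}{\|v\|}
\]
be the approximate spectral distance of \cite{Davies}, and fix $d>0$ such that $(\lambda-d,\lambda+d)\cap\spec(A)=\{\lambda\}$.

\begin{thm} \label{exist}
Let $\lambda$ have finite multiplicity $k$. If $F(\lambda)\leq d/(8k)$, then
\[
   F(\lambda)\leq\dist[\lambda,\spec_2(A,\cL)]\leq2F(\lambda).
\]
\end{thm}
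\begin{proof}
The lower bound follows from Lemma~\ref{residual}. For the upper bound, translate $A$ so that $\lambda=0$. If $F(0)=0$, then $\cL$ contains an eigenvector for $0$, and so $0\in\spec_2(A,\cL)$. Otherwise $\langle Au,Av\rangle$ is an inner product on $\cL$. Choose a basis $\{b_j\}_{j=1}^n$ of $\cL$ which is orthonormal for this product and orthogonal in $\cH$. Order it so that the numbers $\beta_j=\|b_j\|$ are non-increasing. Then
\begin{equation} \label{betas}
   \beta_1=\frac1{F(0)}\geq\frac{8k}{d} \qquad \text{and} \qquad \beta_j\leq\frac1d\quad\text{for } j>k.
\end{equation}
To see the latter when $n>k$, take $v\neq0$ in $\Span\{b_j\}_{j=1}^{k+1}$ with $Pv=0$, and note that $d\|v\|\leq\|Av\|\leq\|v\|/\beta_{k+1}$.

Let $D=\diag(\beta_1,\ldots,\beta_n)$ and $C=[\langle Ab_l,b_j\rangle]_{j,l=1}^n$. As $|t|\leq t^2/d$ on $\spec(A)$, we have $|\langle Av,v\rangle|\leq\|Av\|^2/d$. Hence the hermitian matrix $C$ has norm at most $1/d$. In this basis \eqref{def} has the matrix $I-2zC+z^2D^2$. Put
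\[
   T_s=\begin{bmatrix}2sC&-D\\ D&0\end{bmatrix}\qquad\text{for } 0\leq s\leq1.
\]
Then $\det(w-T_1)=\det(w^2I-2wC+D^2)$. Thus $1/w\in\spec_2(A,\cL)$ for every non-zero eigenvalue $w$ of $T_1$.

The matrix $T_0$ is normal with eigenvalues $\pm i\beta_j$. If $T_sx=wx$ and $\|x\|=1$, the usual Bauer--Fike argument gives
\[
   \dist[w,\spec(T_0)]\leq\|(T_0-w)x\|=\|(T_0-T_s)x\|\leq2/d.
\]
The intervals $[\beta_j-2/d,\beta_j+2/d]$ with $j\leq k$ have total length at most $4k/d\leq\beta_1/2$, and the first of them extends beyond $\beta_1$. So they miss some $y\in[\beta_1/2,\beta_1)$. By \eqref{betas}, $y\geq4/d$, and $y$ is also more than $2/d$ away from the remaining $\beta_j$ and from all the $-\beta_j$. Therefore no $T_s$ has an eigenvalue on the line $\Im w=y$.

The eigenvalue $i\beta_1$ of $T_0$ lies above this line. By continuity of the eigenvalues, $T_1$ also has an eigenvalue $w$ above it. Then $|1/w|<1/y\leq2F(0)$.
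\end{proof}

\begin{col} \label{existcor}
Let $\lambda$ have finite multiplicity $k$, and let $\cE$ be any non-empty orthonormal subset of $\ker(A-\lambda)$. If \eqref{hyp} holds with $\varepsilon\leq\min\{\frac12,\frac{d}{16kM}\}$, then some $z\in\spec_2(A,\cL)$ satisfies $|z-\lambda|\leq4M\varepsilon$.
\end{col}
\begin{proof}
Take $\phi\in\cE$ and $v\in\cL$ as in \eqref{hyp}. Then $\|v\|\geq1/2$ and $\|(A-\lambda)v\|=\|(A-\lambda)(v-\phi)\|\leq M\varepsilon$. Hence $F(\lambda)\leq2M\varepsilon\leq d/(8k)$, and Theorem~\ref{exist} applies.
\end{proof}

\section{Benchmark examples} \label{examplesec}

One family of trial spaces shows that the basis assumption in Theorem~\ref{main} cannot be removed and that the exponent cannot be raised.

\begin{thm} \label{counter}
Suppose that $A\neq\lambda I$ and that the finite orthonormal set $\cE\subset\ker(A-\lambda)$ does not span $\ker(A-\lambda)$. Then there is a trial space $\cL\supset\cE$ such that $\spec_2(A,\cL)\cap\BB(r,c)$ contains a point other than $\lambda$. Consequently the conclusion of Corollary~\ref{BHcor} fails for every choice of $K$ and $\varepsilon_0$.
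\end{thm}
\begin{proof}
Let $\psi\in\ker(A-\lambda)$ be a unit vector orthogonal to $\cE$. Take $f\in\dom(A)$ with $Af\neq\lambda f$, and let $\eta=(f-Pf)/\|f-Pf\|$. For $0<s<1$ put
\[
   u_s=\sqrt{1-s^2}\,\psi+s\eta \qquad \text{and} \qquad \cL_s=\Span(\cE\cup\{u_s\}).
\]
Then $u_s$ is a unit vector orthogonal to $\cE$. Let $z_s$ be a root of the polynomial $\langle(A-w)u_s,(A-\bar w)u_s\rangle$. With $z=z_s$ and $u=u_s$, equation \eqref{def} holds for $v=u_s$ by this choice, and for $v\in\cE$ by \eqref{eig}. So $z_s\in\spec_2(A,\cL_s)$, and Lemma~\ref{residual} gives
\begin{equation} \label{zs}
   |z_s-\lambda|=\|(A-\lambda)u_s\|=s\,\|(A-\lambda)\eta\|>0.
\end{equation}
Fix $s$ so small that $z_s\in\BB(r,c)$. Since $\cE\subset\cL_s$, hypothesis \eqref{hyp} holds for every $\varepsilon>0$. But \eqref{incl} is violated as soon as $K\varepsilon^{1/2}\leq|z_s-\lambda|$.
\end{proof}

In particular, Theorem~\ref{counter} applies to every finite $\cE$ when $A\neq\lambda I$ and $\lambda$ has infinite multiplicity.

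Finally, let $A\neq\lambda I$ and let $\{\phi_1,\ldots,\phi_m\}$ be an orthonormal basis of the eigenspace. Carry out the same construction with the set $\{\phi_1,\ldots,\phi_{m-1}\}$ and $\psi=\phi_m$. Approximating $\phi_m$ by $u_s/\sqrt{1-s^2}$, we see that $\cL_s$ satisfies \eqref{hyp} for the full basis with
\[
   \varepsilon_s=\frac{s}{\sqrt{1-s^2}}\,(1+\|A\eta\|).
\]
By \eqref{zs}, the ratio $|z_s-\lambda|/\varepsilon_s$ has a positive limit as $s\to0$. The linear rate in Theorem~\ref{main} is therefore attained, in agreement with \cite{Strauss}.

\end{document}
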